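# The Price of Entry: Exact Market-Entry Thresholds for Arbitrary Training and Data-Curation Pipelines

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an incumbent must meet stricter safety requirements than a newcomer, the newcomer can compete with less data. Jagadeesan, Jordan and Steinhardt quantified this effect up to constant factors, for companies that label their data at random and run ridge regression. We determine the market-entry threshold up to a factor $1+o(1)$ for companies that may use any labelling rule and any learning algorithm. It is $(N_I^{-\nu}+D/c)^{-1/\nu}$, where $N_I$ is the incumbent's dataset size, $D$ is the performance gap created by the safety requirements, and $\nu$ and $c$ are explicit. The result concerns true expected losses, allows several safety objectives with their own input distributions, and needs only finite variance of the feature coordinates. We also locate the point at which curating a larger unlabelled pool starts to help. With $N$ labels, the pool must be exponential in $N$ for Gaussian features, but only of order $N^{q/2}$ for features with tail index $q>2$.

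## 1 Introduction

Established providers of large models hold far more data than their potential competitors. They also attract more scrutiny, and the safety requirements that follow cost them performance. Jagadeesan, Jordan and Steinhardt [JJS] modelled this tension with multi-objective linear regression. They characterized the *market-entry threshold* $N_E^*$, the number of labelled examples that an entrant needs to match the incumbent.

Their analysis fixes one training pipeline. A barrier to entry, however, should hold against everything an entrant could try. An entrant could change its learning algorithm, decide which inputs receive safety labels, or search a large unlabelled corpus for the inputs most worth labelling. Constant factors also matter, since they decide whether the entrant needs a tenth of the incumbent's data or all of it. In this work we compute the threshold over all such pipelines, including its leading constant.

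**Model and results.** We keep the power-law regression problem of [JJS] and remove the restriction on pipelines (Section 2). Let $D$ be the difference between the performance losses that the two companies would have with infinite data. Our main result (Theorem 4) is that, as $D\to0$ and $N_I\to\infty$ at any relative speed,

$$N_E^*=(1+o(1))\left(N_I^{-\nu}+D/c\right)^{-1/\nu}.$$

In the setting of [JJS], the eigenvalue and alignment exponents $\gamma,\delta$ give $\nu=\gamma+\delta$. Put

$$\theta=\frac1{1+\nu},\qquad \kappa=\frac{\pi\theta}{\sin\pi\theta},\qquad \bar\nu=\min(2+2\gamma,\nu),\qquad \nu'=\min(1+\gamma,\nu).$$

The formula then compares with their three threshold theorems as follows.

| Market | Ridge pipeline [JJS, Theorems 1, 4, 5] | All pipelines, up to $1+o(1)$ |
|---|---|---|
| $N_I=\infty$, unconstrained entrant | $\Theta(D^{-1/\bar\nu})$ | $(\kappa^{1+\nu}/D)^{1/\nu}$ |
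| $N_I<\infty$, unconstrained entrant | exponent of $N_I$ is $1$, then $\frac1{1+\bar\nu}$, then $0$ | $(N_I^{-\nu}+D/\kappa^{1+\nu})^{-1/\nu}$ |
| $N_I=\infty$, both constrained | $\Theta(D^{-1-1/\nu'})$ for small $D$ | $(c/D)^{1/\nu}$ |

The theorem also covers safety objectives that are evaluated on different inputs from performance. A binding objective with a more slowly decaying spectrum then sets the exponent.

We next ask when an unlabelled pool of $Q$ examples reduces the number $N$ of labels required. Curation gains nothing to leading order if $\log Q=o(N)$ for Gaussian features, or if $Q=o(N^{q/2})$ for features with tail index $q$. Both conditions are sharp in order. Beyond them, an unconstrained entrant's threshold drops to $(\nu D)^{-1/\nu}$ (Theorem 2).

**Technical tool: A scaling law that survives data selection.** Our results follow from a scaling law for the best safety-compliant pipeline (Theorem 3). The main difficulty is the lower bound, because selected examples are neither independent nor typical. We show that the relevant random matrix estimate holds simultaneously for every possible selection. The one obstruction in a subexponential pool is an excess of very large entries, and a curator can exploit such entries when they are plentiful.

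**Discussion.** Better pipelines make small differences in safety requirements much cheaper to exploit. When the incumbent uses them too, uneven scrutiny gives the entrant no leading-order relief until $N_I$ reaches order $D^{-1/\nu}$ (Section 6).

### 1.1 Related work

Our work draws on research on *competition between model providers*, *scaling laws*, and *data selection*.

**Competition between model providers.** The marketplace and the notion of a market-entry threshold are due to [JJS], which is the closest work. Other models study equilibrium choices of predictors [BT] and incentives to invest in safety [Ts].

**Scaling laws and multi-objective regression.** Power-law rates for a single objective are well understood [CLKZ]. Wu et al. [WCMM] obtain minimax rates for mixtures of input distributions that share one regression function. Learning objectives separately and combining them afterwards is an established idea [R+, WKTY], and it already suggests the order $D^{-1/\nu}$. Our contribution is the exact threshold and a converse that covers every labelling rule.

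The self-consistent equations in Lemma 11 are those that Ashton and Sollich [AS] proposed for multi-task Gaussian processes. We justify them by the classical leave-one-out method [BS]. The single-objective constant $\kappa^{1+\nu}$ appears in the approximation for random projections of [DLLM]; see also [DR].

**Data selection.** Pruning and selection can improve learning curves in other models [SGSGM, KMT]. Random and optimal linear measurements are compared, up to constants, in [HKNPU]. The role of entries of size $\sqrt N$ in our analysis parallels their role in large deviations for random matrices without Gaussian tails [BC].

## 2 Model

We define the marketplace (Section 2.1), discuss its design (Section 2.2), and state our statistical assumptions (Section 2.3).

### 2.1 A marketplace with unrestricted pipelines

**Linear regression model.** There are $m=K+1$ objectives. Objective $0$ is performance and objectives $1,\dots,K$ concern safety. Objective $k$ has a coefficient sequence $\beta_k$ and turns a raw example $z$ into an input $x_k(z)$. A predictor $b$ has loss $L_k(b)=\mathbb E_z\langle b-\beta_k,x_k(z)\rangle^2$.

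**Pipelines.** A company with label budget $N$ sees a pool of $Q(N)\ge N$ independent raw examples, where $Q$ is nondecreasing. Up to $N$ times, it picks an example $z$ that it has not yet labelled, picks an objective $k$, and observes $\langle\beta_k,x_k(z)\rangle$. This *labelling rule* may depend on the whole pool, on earlier labels, and on a random seed. The company then outputs a predictor, which may be any measurable function of what it has seen.

**Marketplace.** For $\tau\in(0,\infty]^K$, let

$$\ell(N,\tau)=\inf\{\mathbb E L_0(b):\ \mathbb EL_k(b)\le\tau_k\text{ for }1\le k\le K\},$$

where the infimum is over all pipelines with budget $N$. Expectations include the coefficients, the pool and the seed. A company with $N=\infty$ knows every $\beta_k$, and we write $f(\tau)=\ell(\infty,\tau)$. The incumbent has budget $N_I$ and thresholds $\tau_I$. The entrant has thresholds $\tau_E\ge\tau_I$. We set $D=f(\tau_I)-f(\tau_E)$.

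**Definition 1.** The *market-entry threshold* is $N_E^*=\min\{N:\ell(N,\tau_E)\le\ell(N_I,\tau_I)\}$.

### 2.2 Model discussion

The regression problem of [JJS] has $K=1$, $x_0=x_1$ and $Q(N)=N$. As in that work, companies know the underlying distributions. We evaluate both safety and performance by the true expected losses of the trained predictor, without a deterministic surrogate.

When the maps $x_k$ differ, one might prefer a separate pool for each objective. This only restricts the labelling rule, so our lower bounds continue to hold. Except for rich pools (defined below), our upper bounds assign examples to objectives in advance and are also unaffected.

### 2.3 Assumptions on the regression problem

The coordinates $z_1,z_2,\dots$ of a raw example are independent copies of a variable $\zeta$ with mean $0$ and variance $1$. We take $x_k(z)=(i^{-(1+\gamma_k)/2}z_i)_{i\ge1}$ with $\gamma_k>0$.

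The vectors $(\beta_{0,i},\dots,\beta_{K,i})$ are independent over $i$ with law $\mathcal N(0,i^{-\delta}\Psi)$. Here $\delta>0$ and $\Psi$ is a positive definite correlation matrix, as in [JJS, Example 1]. Choose unit vectors $a_0,\dots,a_K\in\mathbb R^m$ with Gram matrix $\Psi$. We may then write

$$\beta_{k,i}=i^{-\delta/2}\langle a_k,\xi_i\rangle,\qquad \xi_i\sim\mathcal N(0,I_m)\text{ independent}.$$

Let $\nu_k=\gamma_k+\delta$ and $\nu=\min_k\nu_k$, and define $\theta,\kappa$ from $\nu$ as in Section 1. The exponents, $\Psi$, the law of $\zeta$ and the function $Q$ are fixed in all limits.

**Definition 2.** The pool is *moderate* if $\log Q(N)=o(N)$ and, for all $\varepsilon,\eta>0$, there is an $M$ such that

$$Q(N)\,\mathbb E(T-\eta N)_+=o(N^2),\qquad T=\sum_{i\le N/\varepsilon}z_i^2\mathbf 1\{|z_i|>M\}.\tag{1}$$

The pool is *rich* if $Q(N)\,\mathbb P(|\zeta|>M\sqrt N)\to\infty$ for every $M$.

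**Lemma 1.** *The pool is moderate in each of the following cases:*

1. *$Q(N)=O(N)$;*
2. *$\zeta$ is sub-Gaussian and $\log Q(N)=o(N)$;*
3. *$\mathbb P(|\zeta|>w)=O(w^{-q})$ for some $q>2$, and $Q(N)=o(N^{q/2})$.*

The proof is in Appendix A. Directly from the definition, the pool is rich if $\zeta$ is Gaussian and $\log Q(N)/N\to\infty$. It is also rich if $\mathbb P(|\zeta|>w)=\Theta(w^{-q})$ and $Q(N)/N^{q/2}\to\infty$.

## 3 Warm Up: An Unconstrained Entrant Facing Infinite Data

We begin with $K=1$, $\gamma_0=\gamma_1$ and correlation $\rho\in[0,1)$. Let $L=\mathbb EL_1(\beta_0)=2(1-\rho)\sum_ii^{-1-\nu}$.

**Theorem 2.** *Let $N_I=\infty$, $\tau_E=\infty$ and $\tau_I\uparrow L$. Then $D=(\sqrt L-\sqrt{\tau_I})^2$, and*

$$N_E^*=(1+o(1))\cdot\begin{cases}(\kappa^{1+\nu}/D)^{1/\nu}&\text{if the pool is moderate,}\\ (\nu D)^{-1/\nu}&\text{if the pool is rich.}\end{cases}$$

The intuition is that $N$ labels reveal an $N$-dimensional projection of the coefficients. The best projection keeps the first $N$ coordinates and leaves loss about $N^{-\nu}/\nu$. A rich pool contains examples that nearly isolate single coordinates, so it attains this loss. Examples from a moderate pool mix many coordinates, however they are selected, and leave loss about $\kappa^{1+\nu}N^{-\nu}$. The full proof is in Appendix A.

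For the value $\nu=0.34$ used in [JJS], the two thresholds differ by a factor of about $4.5$.

## 4 Generalized Analysis of the Threshold

We now allow finite incumbent data, constraints on both companies, and several safety objectives. We state the scaling law (Section 4.1), deduce the threshold (Section 4.2), and evaluate its constant (Section 4.3).

### 4.1 Technical tool: The optimal scaling law

A *weight vector* is $\mu=(\mu_0,\dots,\mu_K)\ge0$ with $\mu_0=1$. Write $|\mu|=\sum_k\mu_k$ and

$$\omega_{ki}=\mu_ki^{-1-\nu_k},\qquad\Omega_i=\sum_k\omega_{ki},\qquad\bar a_i=\frac1{\Omega_i}\sum_k\omega_{ki}a_k,$$

$$v(\mu)=\sum_{i,k}\omega_{ki}\|a_k-\bar a_i\|^2,\qquad\Phi_\tau(\mu)=v(\mu)-\sum_{k\ge1}\mu_k\tau_k.$$

The function $\Phi_\tau$ is the dual of the infinite-data problem. If $\tau_k=\infty$, we drop that constraint and fix $\mu_k=0$.

Fix a finite $\tau^*$ that is *strictly feasible*: some infinite-data predictor has $\mathbb EL_0<\infty$ and $\mathbb EL_k<\tau_k^*$ for all $k\ge1$. For $K=1$, every $\tau^*>0$ qualifies. By Lemma 6 below, $\Phi_{\tau^*}$ has a unique maximizer $\mu^*$. The *dominant objectives* are

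$$\mathcal K=\{k:\nu_k=\nu,\ \mu_k^*>0\}.$$

We assume $\mathcal K\ne\emptyset$. This is automatic if $\gamma_0=\min_k\gamma_k$, and in particular in the setting of [JJS]. For $y\in[0,\infty)^m$ and $t>0$, define

$$e=\frac{\sum_{k\in\mathcal K}\mu^*_ka_k}{(\sum_{k\in\mathcal K}\mu_k^*)^{1/2}},\qquad g_y(t)=\Big(I+\sum_ky_kt^{-1-\nu_k}a_ka_k^\top\Big)^{-1},$$

$$d(y)=\int_0^\infty\operatorname{tr}(I-g_y(t))\,dt,\qquad r(y)=\int_0^\infty t^{-1-\nu}\,e^\top g_y(t)e\,dt.$$

Here $d$ measures labels spent and $r$ measures remaining error. We treat two cases:

- **(M)** The pool is moderate, and $c=\inf\{r(y):y\ge0,\ d(y)\le1\}$.
- **(R)** The pool is rich, $\mathcal K=\{k\}$ is a single objective, and $c=\mu_k^*/\nu$.

In both cases $0<c<\infty$ (see Lemma 9).

**Theorem 3.** *Assume (M) or (R). Consider pairs $(N,\tau)$ with $N\to\infty$, $\liminf\tau_k\ge\tau_k^*$ for every $k$, and $f(\tau)\to f(\tau^*)$. Then*

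$$\ell(N,\tau)=f(\tau)+(c+o(1))N^{-\nu}.$$

### 4.2 The market-entry threshold

**Theorem 4 (Main result).** *Assume (M) or (R). Consider markets with $\tau_I\to\tau^*$, $\tau_E\ge\tau_I$ and $0<N_I^{-\nu}+D\to0$, where $N_I=\infty$ is allowed. Then*

$$N_E^*=(1+o(1))\left(N_I^{-\nu}+D/c\right)^{-1/\nu}.$$

*Proof.* Let $n_*=(N_I^{-\nu}+D/c)^{-1/\nu}$, which tends to infinity. The function $f$ is continuous at $\tau^*$ by Lemma 6, and $D\to0$. Theorem 3 therefore applies to both $\tau_I$ and $\tau_E$. For the incumbent,

$$\ell(N_I,\tau_I)-f(\tau_E)=D+(c+o(1))N_I^{-\nu}=(c+o(1))n_*^{-\nu}.$$

For fixed $\eta\in(0,1)$ and $N_\pm=\lceil(1\pm\eta)n_*\rceil$,

$$\ell(N_\pm,\tau_E)-f(\tau_E)=(c+o(1))(1\pm\eta)^{-\nu}n_*^{-\nu}.$$

Since $\ell$ is nonincreasing in $N$, eventually $N_-<N_E^*\le N_+$. ∎

### 4.3 The leading constant

**Proposition 5.** *Assume (M).*

1. *If all $\gamma_k$ are equal, then with $Y=\sum_ky_ka_ka_k^\top$,*
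$$c=\kappa^{1+\nu}\inf_{y>0}\,(\operatorname{tr}Y^\theta)^\nu\;e^\top Y^{\theta-1}e.$$
*If in addition $\mathcal K=\{0\}$, then $c=\kappa^{1+\nu}$.*
2. *If $\Psi=I$, then*
$$c=\kappa^{1+\nu}\,\frac{\big(\sum_{k\in\mathcal K}(\mu_k^*)^{2\theta}\big)^{1+\nu}}{\sum_{k\in\mathcal K}\mu_k^*}.$$

In the second case, the optimal label shares are proportional to $(\mu_k^*)^{2\theta}$ on $\mathcal K$ and vanish elsewhere. Suppose, for example, that a single binding safety objective has $\gamma_1<\gamma_0$, so that it puts more weight on rare features. Entry against an infinite-data incumbent then takes order $D^{-1/\nu_1}$ labels, and the optimal allocation spends almost all of them on safety.

## 5 Deriving the Scaling Law

We reduce Theorem 3 to two estimates on posterior covariances.

A label of type $k$ on example $z$ is the Gaussian linear functional of $\xi=(\xi_i)_i$ with coefficient vector

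$$\phi=(i^{-(1+\nu_k)/2}z_ia_k)_{i\ge1},$$

which lies in $\ell^2(\mathbb N;\mathbb R^m)$ almost surely. A *plan* is a list of at most $N$ distinct pool positions, each paired with an objective. Let $C$ be the orthogonal projector onto the orthogonal complement of the plan's vectors $\phi$, and let $C_i$ be its $i$th diagonal $m\times m$ block.

For a fixed plan, the posterior of $\xi$ is Gaussian with covariance $C$. The same holds for the plan realized by an adaptive rule. Indeed, there are finitely many plans, and the event that a given one is realized is determined by the pool, the seed and that plan's labels. For a labelling rule, define

$$h_i(\mu)=\Omega_i\bar a_i\bar a_i^\top,\qquad\mathcal E_\mu=\sum_i\mathbb E\operatorname{tr}(h_i(\mu)C_i).$$

With infinite data, set $\mathcal E_\mu=0$. Both $v$ and $\mathcal E$ are continuous in $\mu$, because their $i$th terms are continuous and $O(|\mu|i^{-1-\nu})$.

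**Lemma 6.**

1. *For any labelling rule, the minimum of $\sum_k\mu_k\mathbb EL_k$ over predictors is $v(\mu)+\mathcal E_\mu$.*
2. *If $\Phi_\tau(\mu)+\mathcal E_\mu\to-\infty$ as $|\mu|\to\infty$, then the infimum of $\mathbb EL_0$ under the constraints $\tau$, for this rule, is $\max_\mu(\Phi_\tau(\mu)+\mathcal E_\mu)$.*
3. *There are $A,a>0$ with $\Phi_{\tau^*}(\mu)\le A-a|\mu|$. The function $\Phi_{\tau^*}$ has a unique maximizer, and $f$ is continuous at $\tau^*$.*

The next two statements hold in both cases (M) and (R). Their limits are taken as $N\to\infty$ and $\mu\to\mu^*$ jointly.

**Proposition 7 (Achievability).** *For every $c'>c$, there are labelling rules such that $\mathcal E_\mu=O(|\mu|N^{-\nu})$ uniformly in $\mu$, and $\limsup N^\nu\mathcal E_\mu\le c'$. In case (M) these rules are fixed plans.*

**Proposition 8 (Converse).** *All labelling rules satisfy $\liminf N^\nu\mathcal E_\mu\ge c$.*

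Lemma 6 is proved in Appendix A and the propositions in Appendix C.

*Proof of Theorem 3.* Let $\mathcal E$ be either zero or the function given by the rules of Proposition 7. In both cases,

$$\Phi_\tau(\mu)+\mathcal E_\mu\le\Phi_{\tau^*}(\mu)+o(1)|\mu|\quad\text{uniformly in }\mu.\tag{2}$$

By Lemma 6(3), Lemma 6(2) eventually applies. In particular, $f(\tau)=\max\Phi_\tau$.

Let $\mu^N$ maximize the left side of (2). The maximum is at least $f(\tau)$, which tends to $\max\Phi_{\tau^*}$. By (2), the sequence $\mu^N$ is bounded and each of its limit points maximizes $\Phi_{\tau^*}$. Hence $\mu^N\to\mu^*$.

For the upper bound, use the rules of Proposition 7:

$$\ell(N,\tau)\le\Phi_\tau(\mu^N)+\mathcal E_{\mu^N}\le f(\tau)+(c'+o(1))N^{-\nu}.$$

Then let $c'\downarrow c$.

For the lower bound, let $\mu^N$ maximize $\Phi_\tau$. By Lemma 6(1), any compliant pipeline satisfies $\mathbb EL_0\ge f(\tau)+\mathcal E_{\mu^N}$, where $\mathcal E$ now belongs to that pipeline's rule. Proposition 8 completes the proof. ∎

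## 6 Discussion

**Implications for regulators.** Theorem 4 gives

$$N_E^*/N_I=(1+o(1))\,(1+DN_I^\nu/c)^{-1/\nu}.$$

Uneven scrutiny therefore saves the entrant a fixed share of the data only once $D$ is comparable to the incumbent's estimation error. The choice of evaluation inputs matters as well, since a binding test that emphasizes rare features raises the exponent of the barrier.

**Other priors.** In case (M), the optimal plan is fixed and the minimizers in Lemma 6(1) are linear in the labels. The proof of Lemma 6(2) works within the class of such predictors. The same losses are thus attainable under any prior with the same second moments.

**Limitations.** Our results are asymptotic with $\Psi$ fixed, whereas the bounds in [JJS] track the dependence on $\rho$ up to constants. We do not sharpen their constants for the ridge pipeline itself. We assume known distributions, independent coordinates, one label per example, and constraints in expectation. The constant remains open for pools of critical size, and for rich pools with several dominant objectives.

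## Appendix A: Pools, Duality and Constants

We use three published inequalities.

- **Convex concentration [Ta].** If $Z$ has independent entries in $[-M,M]$ and $\varphi$ is convex and 1-Lipschitz, then $\mathbb P(|\varphi(Z)-\operatorname{med}\varphi(Z)|\ge w)\le4\exp(-w^2/(16M^2))$.
- **Hamming concentration [Mc].** If $Z$ has $n$ independent entries, then $\mathbb P(Z\in\mathcal A)\,\mathbb P(d_H(Z,\mathcal A)\ge w)\le\exp(-w^2/(2n))$, where $d_H$ is Hamming distance.
- **Bennett's inequality [Be].** If $Y_i\in[0,B]$ are independent and $\sum_i\mathbb EY_i^2\le V$, then $\mathbb P(\sum_i(Y_i-\mathbb EY_i)\ge w)\le(3V/(Bw))^{w/B}$.

### A.1 Proof of Lemma 1

Let $Y=\zeta^2\mathbf 1\{|\zeta|>M\}$, with $M$ large enough that $\mathbb EY\le\varepsilon\eta/2$. Then $\mathbb ET\le\eta N/2$.

*Case 1.* The law of large numbers in $L^1$ gives $\mathbb E(T-\eta N)_+=o(N)$.

*Case 2.* Choose $s>0$ with $\mathbb E\exp(s\zeta^2)<\infty$. Increase $M$ until $\log\mathbb E\exp(sY)\le s\varepsilon\eta/2$. Then $\mathbb E(T-\eta N)_+\le s^{-1}\exp(-s\eta N/2)$.

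*Case 3.* We use the truncation of [FN]. Fix $1<p<\min(2,q/2)$ and $J\ge q/(2p-2)$, and let $w\ge\eta N/2$. Some summand of $T$ exceeds $w/J$ with probability $O(Nw^{-q/2})$. The summands truncated at $w/J$ have total second moment $O(Nw^{2-p})$. Bennett's inequality gives

$$\mathbb P(T>\mathbb ET+w)=O(Nw^{-q/2})+O\big((Nw^{-p})^J\big)=O(Nw^{-q/2}).$$

Integrating over $w\ge\eta N/2$ gives $\mathbb E(T-\eta N)_+=O(N^{2-q/2})$.

In each case (1) follows, and $\log Q=o(N)$. ∎

### A.2 Proof of Lemma 6

*Part 1.* Put $\tilde b_i=i^{\delta/2}b_i$, so that $L_k(b)=\sum_ii^{-1-\nu_k}(\tilde b_i-\langle a_k,\xi_i\rangle)^2$. Completing the square gives

$$\sum_k\mu_kL_k(b)=\sum_i\Omega_i(\tilde b_i-\langle\bar a_i,\xi_i\rangle)^2+\sum_{i,k}\omega_{ki}\langle a_k-\bar a_i,\xi_i\rangle^2.$$

The second sum has mean $v(\mu)$. The mean of the first is minimized when $\tilde b_i$ is the posterior mean of $\langle\bar a_i,\xi_i\rangle$, and it then equals $\mathcal E_\mu$. This predictor has finite expected losses because $\|\bar a_i\|\le1$.

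*Part 2.* Part 1 shows that the infimum is at least the stated maximum. Conversely, suppose that no predictor has expected losses at most $(\ell_0,\tau)$. The vectors that dominate some finite attainable loss vector form a convex, upward closed set. By separation, there is a nonzero $p\ge0$ such that

$$\sum_kp_k\mathbb EL_k(b)\ge p_0\ell_0+\sum_{k\ge1}p_k\tau_k$$

for all predictors $b$ with finite expected losses. If $p_0=0$, then $\Phi_\tau+\mathcal E\ge0$ at $(1,sp_1,\dots,sp_K)$ for every $s>0$, contrary to the hypothesis. So $p_0>0$, and $\mu=p/p_0$ gives $\ell_0\le\Phi_\tau(\mu)+\mathcal E_\mu$. Every $\ell_0$ above the maximum is therefore attainable.

*Part 3.* Applying Part 1 to the strictly feasible predictor gives $\Phi_{\tau^*}(\mu)\le A-a|\mu|$, so a maximizer exists.

Each term of $v$, indexed by $i$, is a minimum of linear functions of $\mu$ and hence concave. The term $i=1$ equals $|\mu|-\mu^\top\Psi\mu/|\mu|$. Since $\Psi\succ0$, it is affine on a segment only if $\mu/|\mu|$ is constant there. With $\mu_0=1$, this forces $\mu$ to be constant. So $v$ is strictly concave and the maximizer is unique.

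For $\tau$ near $\tau^*$, we have $\Phi_\tau\le A-a|\mu|/2$ and $\Phi_\tau(1,0,\dots,0)=0$. Thus $f(\tau)$ is the maximum of $\Phi_\tau$ over a fixed compact set, and it is continuous. ∎

### A.3 The variational constant

Let $d^\varepsilon$ and $r^\varepsilon$ denote the integrals $d$ and $r$ restricted to $[\varepsilon,1/\varepsilon]$. Define

$$d_k^\varepsilon(y)=\int_\varepsilon^{1/\varepsilon}y_kt^{-1-\nu_k}a_k^\top g_y(t)a_k\,dt,$$

and let $d_k$ be the same integral over $(0,\infty)$. Then $\sum_kd_k^\varepsilon=d^\varepsilon$ and $\sum_kd_k=d$. Put

$$U=\sum_k7^{1+\nu_k},\qquad c_\varepsilon=\inf\{r^\varepsilon(y):y\ge0,\ d^\varepsilon(y)\le1+\varepsilon\}.$$

**Lemma 9.** *Let $c$ be as in (M).*

1. *If $\varepsilon\le1/7$ and $d^\varepsilon(y)\le2$, then $\sum_ky_k\le U$.*
2. *We have $0<c<\infty$ and $c=\inf\{r(y):y>0,\ d(y)<1\}$.*
3. *We have $\liminf_{\varepsilon\to0}c_\varepsilon\ge c$.*

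*Proof.* (1) If $y_k>7^{1+\nu_k}$, then $\operatorname{tr}(I-g_y)\ge1/2$ on $[1,7]$, so $d^\varepsilon(y)\ge3$.

(2) The integrand of $d$ is at most $\min(m,\sum_ky_kt^{-1-\nu_k})$. Hence $d$ is finite and continuous, with $d(0)=0$. For $y>0$ we have $a_k^\top g_ya_k\le\min(1,t^{1+\nu_k}/y_k)$. Since $ee^\top\preceq\sum_{k\in\mathcal K}\mu_k^*a_ka_k^\top$, this gives $r(y)<\infty$, so $c<\infty$.

If $d(y)\le1$, then Part 1 gives $g_y(t)\succeq I/(1+U)$ for $t\ge1$. As $e\neq0$, we get $c>0$. For such $y$ and $0<s<1$, the vector $y'=sy+\eta\mathbf 1$ has $d(y')<1$ for small $\eta>0$. It also has $r(y')\le r(y)/s$, because $g_{sy}\preceq g_y/s$.

(3) Take minimizers for $c_\varepsilon$ along a sequence realizing the lower limit. By Part 1 they have a limit point $y$. For each fixed $\varepsilon'$, continuity gives $d^{\varepsilon'}(y)\le1$ and $r^{\varepsilon'}(y)\le\liminf c_\varepsilon$. Let $\varepsilon'\to0$. ∎

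*Proof of Proposition 5.* For $s>0$,

$$\int_0^\infty\frac{s\,dt}{s+t^{1+\nu}}=\kappa s^\theta.\tag{3}$$

If all exponents agree and $y>0$, diagonalizing $Y$ gives $d(y)=\kappa\operatorname{tr}Y^\theta$ and $r(y)=\kappa\,e^\top Y^{\theta-1}e$. Rescaling $y$ so that $d(y)=1$ gives the first formula, because $\theta\nu=1-\theta$.

If also $\mathcal K=\{0\}$, then $e=a_0$, and the expression in the infimum is at least $\|Y\|^{\theta\nu+\theta-1}=1$. The choice $y=(\kappa^{-1/\theta},0,\dots,0)$ has $d=1$ and $r=\kappa^{1+\nu}$.

If $\Psi=I$, the objectives decouple, and (3) gives

$$r=\kappa^{1+\nu}\sum_{k\in\mathcal K}\langle e,a_k\rangle^2d_k^{-\nu}.$$

Subject to $\sum_kd_k\le1$, this is minimized by $d_k\propto|\langle e,a_k\rangle|^{2\theta}$, which gives the second formula. ∎

*Proof of Theorem 2.* Here $v(\mu)=L\mu_1/(1+\mu_1)$, so $f(\tau)=(\sqrt L-\sqrt\tau)_+^2$. At $\tau^*=L$ we have $\mu^*=(1,0)$ and $\mathcal K=\{0\}$. Apply Theorem 4, with $c=\kappa^{1+\nu}$ in case (M) and $c=1/\nu$ in case (R). ∎

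## Appendix B: Random Matrix Estimates for Fixed Plans

### B.1 The leading coordinates

**Lemma 10.** *Suppose a rule always labels $n\geq 1$ predetermined pool positions by objective $k$. Then $\mathbb E\,a_k^\top C_ia_k=O((i/n)^{1+\nu_k})$, uniformly in $i$.*

*Proof.* The claim is trivial for $i>n/4$, so let $i\le n/4$. Write $s_l=l^{-1-\nu_k}$ and $\vartheta_l=\langle a_k,\xi_l\rangle$. Let $Z_l\in\mathbb R^n$ collect the $l$th coordinates of the $n$ examples. Their label vector is $Y=\sum_l\sqrt{s_l}\vartheta_lZ_l$. The expected posterior variance of $\vartheta_i$ is at most the mean squared error of any estimator, so it suffices to construct one.

Let $\Pi$ project onto the orthogonal complement of $\{Z_l:l\le n/4,\ l\ne i\}$. It has rank at least $3n/4$ and is independent of $Z_i$. Following [TV], we first show that

$$\mathbb P(\|\Pi Z_i\|<\sqrt n/4)=O(\exp(-an))\quad\text{for some }a>0.\tag{4}$$

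Choose $M$ with $\mathbb P(|\zeta|>M)\le1/8$ and $\operatorname{Var}(\zeta\mid|\zeta|\le M)\ge1/2$. Except with exponentially small probability, at most $n/4$ entries of $Z_i$ exceed $M$ in absolute value. Condition on $\Pi$ and on the positions and values of these entries.

The other entries are independent and bounded, and the corresponding diagonal entries of $\Pi$ sum to at least $n/2$. So the conditional mean of $\|\Pi Z_i\|^2$ is at least $n/4$. By convex concentration, the median of $\|\Pi Z_i\|$ is at least $\sqrt n/2-O(M)$. A second application gives (4).

On the event in (4), estimate $\vartheta_i$ by zero. Otherwise use $\langle\Pi Z_i,Y\rangle/(\sqrt{s_i}\|\Pi Z_i\|^2)$. Given $(Z_l)_{l\le n/4}$, the latter has mean squared error

$$\frac{\sum_{l>n/4}s_l}{s_i\|\Pi Z_i\|^2}=O((i/n)^{1+\nu_k}).$$

The exceptional event contributes $O(\exp(-an))=O(n^{-1-\nu_k})$. ∎

### B.2 The bulk coordinates

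Consider a plan with $n_k$ labels of type $k$, where $\sum_kn_k\le N$. Put $t_i=i/N$. Let $X$ have the plan's vectors $\phi$ as rows, with those of type $k$ multiplied by $N^{\nu_k/2}$. This rescaling does not change $C$. The $i$th block of $m$ columns is

$$X_i=N^{-1/2}\sum_kt_i^{-(1+\nu_k)/2}E_kZ_ia_k^\top.$$

Here $Z_i$ collects the $i$th coordinates of the plan's examples, and $E_k$ is the diagonal projector onto rows of type $k$.

Fix $\varepsilon\in(0,1)$ and $\lambda>0$. Let $W=W_\varepsilon=\{i:\varepsilon\le t_i\le1/\varepsilon\}$, and let $X_W$ consist of the blocks indexed by $W$. Define

$$R=(X_WX_W^\top+\lambda I)^{-1},\qquad C^\lambda=I-X_W^\top RX_W,\qquad u_k=\frac1N\operatorname{tr}(E_kR)\in[0,1/\lambda].$$

**Lemma 11.** *Uniformly over fixed plans,*

$$\max_{i\in W}\mathbb E\|C_i^\lambda-g_u(t_i)\|\to0,\qquad\mathbb E\Big|\frac{n_k}N-\lambda u_k-d_k^\varepsilon(u)\Big|\to0.$$

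*Proof.* Let $A$ be independent of $Z_i$ with $\|A\|\le1$. The off-diagonal part of $Z_i^\top AZ_i$ has second moment at most $2N$. By truncation at any level $M$, the centered diagonal part has $L^1$ norm at most $M^2\sqrt N+2N\,\mathbb E\zeta^2\mathbf 1\{|\zeta|>M\}$. Therefore $\mathbb E|Z_i^\top AZ_i-\operatorname{tr}A|=o(N)$, uniformly in $A$.

Let $R_{-i}$ be $R$ with block $i$ removed. Then $|\operatorname{tr}E_k(R-R_{-i})|\le m/\lambda$, and $\operatorname{tr}(E_lR_{-i}E_k)=0$ for $l\ne k$. Applying the previous estimate to $A=\lambda E_lR_{-i}E_k$ gives

$$X_i^\top R_{-i}E_kX_i=u_kt_i^{-1-\nu_k}a_ka_k^\top+o(1)\quad\text{in }L^1,\tag{5}$$

uniformly over $i\in W$. The Woodbury identity gives

$$C_i^\lambda=(I+X_i^\top R_{-i}X_i)^{-1},\qquad X_i^\top R=C_i^\lambda X_i^\top R_{-i}.$$

The map $B\mapsto(I+B)^{-1}$ is 1-Lipschitz on positive semidefinite matrices. Summing (5) over $k$ therefore proves the first claim.

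For the second claim, take the trace of $E_k(X_WX_W^\top+\lambda I)R=E_k$:

$$\frac{n_k}N=\lambda u_k+\frac1N\sum_{i\in W}\operatorname{tr}\big(C_i^\lambda X_i^\top R_{-i}E_kX_i\big).$$

By (5) and the first claim, the last term is within $o(1)$ in $L^1$ of a Riemann sum for $d_k^\varepsilon(u)$. These sums converge uniformly over $u\in[0,1/\lambda]^m$. ∎

## Appendix C: Proofs of Propositions 7 and 8

Define

$$S_\varepsilon=\frac1N\sum_{i\in W_\varepsilon}t_i^{-1-\nu}e^\top C_ie.$$

Because $\mathcal K\neq\emptyset$, we have $i^{1+\nu}h_i(\mu)\to ee^\top$ as $i\to\infty$ and $\mu\to\mu^*$. Since $0\preceq C_i\preceq I$, every rule satisfies, for fixed $\varepsilon$,

$$N^\nu\mathcal E_\mu\ge\mathbb ES_\varepsilon-o(1).\tag{6}$$

Now suppose that a rule labels at least $\alpha N$ predetermined positions by each objective, where $\alpha>0$. By convexity, $h_i(\mu)\preceq\sum_k\omega_{ki}a_ka_k^\top$. Lemma 10 then gives

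$$\mathbb E\operatorname{tr}(h_i(\mu)C_i)=O_\alpha\big(|\mu|\max(i,N)^{-1-\nu}\big).$$

Summing over all $i$ gives $\mathcal E_\mu=O_\alpha(|\mu|N^{-\nu})$. Summing only over $i\notin W_\eta$ gives, for fixed $\eta\in(0,1)$,

$$N^\nu\mathcal E_\mu\le\mathbb ES_\eta+O_\alpha(\eta+\eta^\nu)+o(1).\tag{7}$$

### C.1 Achievability for moderate pools

By Lemma 9, there is $y>0$ with $d(y)<1$ and $r(y)<c'$. Choose $\lambda>0$ with $d(y)+2\lambda\sum_ky_k<1$. Use a fixed plan with

$$n_k=\lceil N(d_k(y)+2\lambda y_k)\rceil.$$

For large $N$ it respects the budget, and (7) applies. Fix $0<\varepsilon<\eta<1$.

*Step 1: $u\ge y$ with probability tending to one.* By Lemma 11, with probability tending to one,

$$\lambda u_k+d_k^\varepsilon(u)>\lambda y_k+d_k^\varepsilon(y)\quad\text{for all }k.\tag{8}$$

Suppose that $s=\min_ku_k/y_k<1$, and let $k$ attain the minimum. If $s=0$, the left side of (8) vanishes. If $s>0$, then $g_u\preceq g_{sy}\preceq g_y/s$, so $d_k^\varepsilon(u)\le d_k^\varepsilon(y)$. Both cases contradict (8). Hence $u\ge y$ and $g_u\preceq g_y$. Lemma 11 now gives

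$$\frac1N\sum_{i\in W_\eta}t_i^{-1-\nu}\,\mathbb E\,e^\top C_i^\lambda e\le r(y)+o(1).\tag{9}$$

*Step 2: Restoring the coordinates outside $W=W_\varepsilon$.* Put

$$\Gamma=\sum_{i>N/\varepsilon}X_iX_i^\top,\qquad R'=(R^{-1}+\Gamma)^{-1},\qquad R''=(XX^\top+\lambda I)^{-1}.$$

We have $C\preceq I-X^\top R''X$. The principal block of $C$ indexed by $W$ is therefore at most

$$C^\lambda+X_W^\top(R-R')X_W+X_W^\top(R'-R'')X_W.$$

Both correction terms are positive semidefinite. Since $R-R'\preceq R\Gamma R$, the first has trace at most $\operatorname{tr}\Gamma/\lambda$, and $\mathbb E\operatorname{tr}\Gamma=O(N\varepsilon^\nu)$. The second has rank at most $m\varepsilon N$ and norm at most one. With (9), this gives

$$\mathbb ES_\eta\le r(y)+O\big(\eta^{-1-\nu}(\varepsilon+\varepsilon^\nu/\lambda)\big)+o(1).$$

Insert this in (7). Let $N\to\infty$, then $\varepsilon\to0$, then $\eta\to0$. ∎

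### C.2 Converse for moderate pools

Extra labels only decrease $C$, so we may assume that every plan has exactly $N$ labels. Fix $\varepsilon\le1/7$ and $\lambda,\eta>0$. For a plan $\sigma$, let $Z_\sigma$ be the $N\times|W|$ array of its raw coordinates in $W=W_\varepsilon$. With $B=\varepsilon^{-1-\nu}\|e\|^2$, define

$$F_\sigma(Z_\sigma)=\frac1N\sum_{i\in W}t_i^{-1-\nu}e^\top C_i^\lambda e-\frac{B\lambda}N\operatorname{tr}R.$$

*Step 1: $S_\varepsilon\ge F_\sigma(Z_\sigma)$ for every plan and pool.* Let $C^0$ project onto $\ker X_W$. Vectors in this kernel, extended by zeros, lie in $\ker X$. So $C_i\succeq C_i^0$ for $i\in W$. The singular value decomposition of $X_W$ shows that $C^\lambda-C^0$ is positive semidefinite with trace at most $\lambda\operatorname{tr}R$. The claim follows.

*Step 2: $F_\sigma$ is Lipschitz.* We have $C^\lambda=(I+X_W^\top X_W/\lambda)^{-1}$ and $\|X_WC^\lambda\|\le\sqrt\lambda/2$. Differentiating shows that $X_W\mapsto C^\lambda$ is $\lambda^{-1/2}$-Lipschitz in Frobenius norm. The same holds for $X_W\mapsto\lambda R$. Both matrices have $O(N)$ rows, and the map $Z_\sigma\mapsto X_W$ is $O(N^{-1/2})$-Lipschitz. So there is a constant $A$, independent of $N$ and $\sigma$, with

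$$|F_\sigma(Z)-F_\sigma(Z')|\le A\|Z-Z'\|_F/N.\tag{10}$$

*Step 3: One fixed plan.* Lemma 11 gives $F_\sigma(Z_\sigma)=r^\varepsilon(u)-B\lambda\sum_ku_k+o(1)$ in probability. It also gives $d^\varepsilon(u)\le1+\varepsilon$ with probability tending to one. Put $c_0=c_\varepsilon-B\lambda U$. By Lemma 9(1),

$$\min_\sigma\mathbb P\big(F_\sigma(Z_\sigma)\ge c_0-\eta\big)\to1.\tag{11}$$

*Step 4: Truncating all plans at once.* Take $M$ from (1), with $\eta'=\eta^2/(2A^2)$ in place of $\eta$. Let $\bar Z_\sigma$ be $Z_\sigma$ with all entries larger than $M$ in absolute value set to zero. Let $T_j$ be the variable $T$ for pool example $j$. Every plan satisfies

$$\|Z_\sigma-\bar Z_\sigma\|_F^2\le\eta'N^2+\sum_{j\le Q}(T_j-\eta'N)_+.$$

By (1) and Markov's inequality, the right side is at most $2\eta'N^2$ with probability tending to one. On that event, (10) gives

$$\max_\sigma|F_\sigma(Z_\sigma)-F_\sigma(\bar Z_\sigma)|\le\eta.\tag{12}$$

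*Step 5: A union bound over plans.* Let $\mathcal A_\sigma$ be the set of arrays with entries in $[-M,M]$ on which $F_\sigma\ge c_0-2\eta$. By (11) and (12), for large $N$ every fixed plan has $\mathbb P(\bar Z_\sigma\in\mathcal A_\sigma)\ge1/2$.

By (10), changing at most $w=(\eta N/(2AM))^2$ entries within $[-M,M]$ changes $F_\sigma$ by at most $\eta$. The array $\bar Z_\sigma$ has at most $N^2/\varepsilon$ entries, and they are independent. Hamming concentration gives

$$\mathbb P\big(F_\sigma(\bar Z_\sigma)<c_0-3\eta\big)\le2\exp\Big(-\frac{\varepsilon w^2}{2N^2}\Big)=2\exp(-aN^2),$$

where $a>0$ does not depend on $N$ or $\sigma$.

There are at most $(mQ)^N=\exp(o(N^2))$ plans. Combining the union bound with (12) and Step 1, with probability tending to one *every* plan has $S_\varepsilon\ge c_0-4\eta$. This includes the plan realized by any adaptive rule. Since $S_\varepsilon\ge0$, inequality (6) gives

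$$\liminf N^\nu\mathcal E_\mu\ge c_\varepsilon-B\lambda U-4\eta.$$

Let $\eta\to0$ and $\lambda\to0$. Then let $\varepsilon\to0$ and use Lemma 9(3). ∎

### C.3 Rich pools

Here $\mathcal K=\{k\}$ and $ee^\top=\mu_k^*a_ka_k^\top$.

*Converse.* The numbers $1-a_k^\top C_ia_k$ lie in $[0,1]$ and sum to at most $\operatorname{tr}(I-C)\le N$. The weights $t_i^{-1-\nu}$ decrease, so every plan satisfies

$$S_\varepsilon\ge\mu_k^*\int_{1+\varepsilon}^{1/\varepsilon}t^{-1-\nu}dt-o(1).$$

Use (6) and let $\varepsilon\to0$.

*Achievability.* Fix $0<\alpha<1/(4m)$. Since the pool is rich, there is a sequence $M_N\to\infty$ with $Q\,\mathbb P(|\zeta|>M_N\sqrt N)\to\infty$. The rule labels two batches.

1. It labels $\lceil\alpha N\rceil$ predetermined examples by each objective.
2. For each $i\le(1-2m\alpha)N$, it finds the first example outside batch 1 with $|z_i|>M_N\sqrt N$, if there is one, and labels it by objective $k$. An example found for several indices is labelled once.

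For large $N$ this respects the budget, and (7) applies. At least $Q/2$ examples lie outside batch 1, so the search for index $i$ fails with probability $o(1)$, uniformly in $i$.

Use $s_l$ and $\vartheta_l$ as in Lemma 10, and let $\hat\vartheta_l$ be the posterior mean of $\vartheta_l$ after batch 1. That lemma gives $\sum_ls_l\mathbb E(\vartheta_l-\hat\vartheta_l)^2=O_\alpha(N^{-\nu})$. If the search for $i$ fails, estimate $\vartheta_i$ by zero. If it returns $z$ with label $Y$, use

$$\hat\vartheta_i+\frac{Y-\sum_l\sqrt{s_l}z_l\hat\vartheta_l}{\sqrt{s_i}z_i}=\vartheta_i+\frac{\sum_{l\ne i}\sqrt{s_l}z_l(\vartheta_l-\hat\vartheta_l)}{\sqrt{s_i}z_i}.$$

This example was selected using only $i$th coordinates. Its other coordinates are therefore independent copies of $\zeta$, independent of $z_i$, of $\xi$ and of batch 1. Since $s_i\ge N^{-1-\nu}$, the mean squared error is at most

$$\frac{O_\alpha(N^{-\nu})}{s_iM_N^2N}+o(1)=o(1).$$

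So $\mathbb E\,a_k^\top C_ia_k\to0$ uniformly over $i\le(1-2m\alpha)N$. Bounding $a_k^\top C_ia_k$ by one for larger $i$ gives

$$\mathbb ES_\eta\le\mu_k^*\int_{1-2m\alpha}^\infty t^{-1-\nu}dt+o(1)=c\,(1-2m\alpha)^{-\nu}+o(1).$$

Insert this in (7) and let $\eta\to0$. Choosing $\alpha$ so that $c(1-2m\alpha)^{-\nu}\le c'$ completes the proof. ∎
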